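# Infinitely Wide ReLU Networks with Gaussian Functional Covariates: An $n^{-1/2}$ Barrier for Linear Models, and Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional linear model, a deep network fitted by global least squares over a class of controlled size is nearly minimax. We ask what gradient training achieves. We study ReLU networks with at least two hidden layers and a first-layer bias, trained by gradient flow on the squared loss in the infinite-width (neural tangent) limit. The covariate is Gaussian with eigenvalues of order $k^{-a}$. For every $a>1$, the tangent kernel has eigenvalues of order $1/j$ up to logarithms, so it does not inherit the smoothness of the curves. In the linear model with slope coefficients of order $k^{-b}$, $b>1/2$, the best deterministic choice of truncation level and stopping time gives prediction error $n^{-1/2+o(1)}$. This exponent does not depend on $a$, $b$ or the depth, and it is never minimax. Standardizing the scores and removing the bias restores the exact minimax rate. Finally, the network trained on the untruncated curve until it interpolates the noisy responses is consistent in probability for every square-integrable regression functional. Interpolation by such networks is known to be inconsistent in fixed dimension.

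## 1. Introduction

A common way to apply a neural network to a random curve is to compute its leading principal component scores and use them as inputs. Zhou et al. (2026) gave a theory for this procedure. Suppose the covariance eigenvalues decay like $k^{-a}$ and the slope coefficients like $k^{-b}$. They showed that least squares over a suitable ReLU class attains, up to logarithms, the minimax prediction rate
$$n^{-(a+2b-1)/(a+2b)} \tag{1}$$
of the functional linear model. Their theorem concerns a global minimizer over a class whose entropy grows essentially linearly with the number of scores. Their experiments use networks trained by a gradient method with early stopping, and examine how the error depends on the input resolution. The rate attained by a trained network is left open.

We determine this rate for Gaussian covariates in the infinite-width limit, where gradient flow is governed by the neural tangent kernel. The networks have at least two hidden layers and, unless stated otherwise, a first-layer bias. There are four results.

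1. **The spectrum.** The kernel eigenvalues are $1/j$ up to logarithms, and their tail sums have exact order $(\log j)^{-a/2}$. The smoothness $a$ affects only the logarithms.

2. **A barrier.** For each slope with coefficients of order $k^{-b}$, the best prediction error over deterministic truncation levels and stopping times is $n^{-1/2+o(1)}$. The exponent in (1) always exceeds $1/2$ and can be arbitrarily close to $1$. The lower bound holds for each fixed slope and all large $n$.

3. **A remedy.** With standardized scores and no bias, the trained network attains (1) with no logarithmic loss.

4. **Benign overfitting.** With the whole curve as input and no stopping, the network interpolates the noisy data, yet its prediction at a new curve is consistent in probability for every $f\in\mathcal L^2$. The data distribution and the activation do not change with $n$.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

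## 2. Background and Literature Review

### 2.1. Networks for Functional Regression

The classical theory of the functional linear model is due to Cai & Hall (2006), Hall & Horowitz (2007) and Cai & Yuan (2012), among others. Its rates improve with the smoothness of the curves and of the slope. Without such structure, polynomial rates are impossible over Lipschitz classes (Mas, 2012; Adcock et al., 2025).

Network guarantees with functional inputs mostly concern approximation and empirical risk minimization (Shi et al., 2025; Zhou et al., 2026; Jiao & McKeague, 2026). Berná et al. (2026) obtain resolution-independent statistical bounds for greedily selected neurons. These works do not give rates for gradient training.

### 2.2. Gradient-Trained Wide Networks

As the width grows, gradient training under the neural tangent parametrization becomes a kernel method (Jacot et al., 2018; Lee et al., 2019). In fixed dimension $d$, the ReLU kernel has eigenvalues of order $j^{-1-1/d}$ (Bietti & Bach, 2021; Chen & Xu, 2021). Early stopping is then minimax over the associated smoothness classes (Li et al., 2024), while interpolation is inconsistent (Rakhlin & Zhai, 2019; Haas et al., 2023).

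Known consistency results for kernel interpolation let the dimension grow with $n$ (Liang & Rakhlin, 2020; Ghorbani et al., 2021; Medvedev et al., 2024) or modify the activation (Haas et al., 2023). For linear regression with a fixed infinite-dimensional design, Bartlett et al. (2020) showed that eigenvalues $j^{-\alpha}\log^{-\gamma}(j+1)$ give benign overfitting only when $\alpha=1$ and $\gamma>1$. We show that a ReLU network puts functional data at this boundary automatically. Their theorem assumes independent sub-Gaussian features, so our consistency result needs a different proof.

Models of neural scaling laws often assume that features inherit the power law of the input (Maloney et al., 2022). Wortsman & Loureiro (2025) study inner-product kernels on power-law inputs of growing dimension. Paquette et al. (2026) show that monomial activations preserve the exponent up to logarithms. The ReLU tangent kernel does not.

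## 3. Gradient Training with Functional Covariates

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=f(X_i)+\varepsilon_i$.

**Assumption 3.1.** The covariate $X=\sum_k\xi_k\phi_k$ is a centered Gaussian element of $\mathcal L^2[0,1]$ with eigenvalues $\lambda_k\asymp k^{-a}$, $a>1$. The errors are independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.2.** The regression functional is $f(X)=\int X\beta$, where $\beta=\sum_kb_k\phi_k\neq0$ and $|b_k|\le Bk^{-b}$ for some $b>1/2$.

As in Zhou et al. (2026), the input is the vector of true scores $x=(\xi_1,\dots,\xi_K)$. We allow $K=\infty$, which amounts to using the whole curve. The first-layer bias is represented by a constant coordinate. Put
$$\tilde x=(1,x),\qquad \rho(x)=\|\tilde x\|,\qquad z=\tilde x/\rho(x).$$
A fully connected ReLU network with $L\ge2$ hidden layers and no other biases has the tangent kernel
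$$k(x,x')=\rho(x)\rho(x')\,\kappa(\langle z,z'\rangle),\qquad \kappa=\sum_{r=0}^{L}\kappa_1^{\circ r}\prod_{i=r}^{L-1}\kappa_0\circ\kappa_1^{\circ i}. \tag{2}$$
Here $\kappa_0(u)=1-\pi^{-1}\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\pi^{-1}\sqrt{1-u^2}$.

Initialize the output at zero, for example by taking the difference of two identical copies. In the infinite-width limit, gradient flow on the mean squared error for time $t$ gives
$$\hat f_{K,t}(x)=\mathbf k(x)^\top\mathbf G^{-1}\big(I-e^{-t\mathbf G/n}\big)\mathbf Y, \tag{3}$$
where $\mathbf G=[k(x_i,x_l)]$ and $\mathbf k(x)=[k(x,x_i)]$. All our results concern (3). At $t=\infty$ it interpolates the data. The prediction error is
$$\mathfrak R(\hat f,f)=\mathbb E_*\{f(X^*)-\hat f(x^*)\}^2,$$
where $\mathbb E_*$ averages over an independent curve $X^*$ with input $x^*$.

### 3.1. The Spectrum of the Tangent Kernel

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator $T$ with kernel (2) under the law of $x$. Let $\tau(j)=\sum_{i>j}\mu_i$.

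**Theorem 3.3.** *Under Assumption 3.1 with $K=\infty$, there is a constant $C$ such that, for all large $j$,*
$$\frac{1}{j(\log j)^{C}}\le\mu_j\le\frac{C(\log\log j)^{3/2}}{j(\log j)^{1+a/2}},\qquad \tau(j)\asymp(\log j)^{-a/2}.$$
*The lower bound on $\mu_j$ also holds uniformly over $K\ge C\log j$.*

The order of $\tau(j)$ shows that the power $1+a/2$ in the upper bound cannot be increased.

### 3.2. Functional Linear Regression

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) With $K=\infty$ and $t=\sqrt n$, we have $\mathbb E\,\mathfrak R(\hat f_{K,t},f)\lesssim n^{-1/2}$.*

*(ii) Fix $\delta,c_0>0$, and let $K=K_n\in[n^{c_0},\infty]$ be deterministic. With probability tending to one,*
$$\inf_{0\le t\le\infty}\mathbb E\big[\mathfrak R(\hat f_{K,t},f)\mid x_1,\dots,x_n\big]\ge n^{-1/2-\delta}.$$

*(iii) If $|b_k|\asymp k^{-b}$, then (ii) holds for every deterministic sequence $K_n$, and*
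$$\inf_{K,t}\ \mathbb E\,\mathfrak R(\hat f_{K,t},f)=n^{-1/2+o(1)}.$$

Part (i) is the usual bound for a target in the reproducing kernel Hilbert space. The content of the theorem is that no additional smoothness improves it. Part (ii) applies even to $f(X)=\xi_1$, a functional of a single score.

The variance is roughly $t/n$, by Theorem 3.3. The harder task is to bound the bias from below, and we use a symmetry argument. If the noiseless fit were too accurate too early, its weight vector would be almost invariant under many rotations that fix $\beta$. This would force the weight vector to be almost purely linear. An explicit polynomial shows that gradient flow cannot produce such a vector in the time available.

The barrier can be removed without changing the training algorithm.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold, and let $K=\lceil n^{1/(a+2b)}\rceil$. Use the standardized input $x=(\xi_k/\sqrt{K\lambda_k})_{k\le K}$ and no bias, so that $\tilde x=x$ in (2). With $t=K\log n/\kappa'(0)$,*
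$$\mathbb E\,\mathfrak R(\hat f_{K,t},f)\lesssim n^{-(a+2b-1)/(a+2b)},$$
*uniformly over the slopes in Assumption 3.2.*

### 3.3. Functional Nonparametric Regression

The slowly decaying spectrum that harms early stopping also absorbs noise when training is run to completion.

**Theorem 3.6.** *Suppose Assumption 3.1 holds, and let $\hat f=\hat f_{\infty,\infty}$ be the interpolating network.*

*(i) If $\mathbb Ef(X)^2<\infty$, then $\hat f(x^*)-f(X^*)\to0$ in probability. In particular, if $|f|\le M$, the prediction clipped to $[-M,M]$ has expected prediction error tending to zero.*

*(ii) Under Assumption 3.2, without clipping,*
$$\mathfrak R(\hat f,f)=O_P\Big(\frac{(\log\log n)^{5/2}}{\log n}\Big).$$

*(iii) For every square-integrable $f$ and all large $n$, we have $\mathbb E\,\mathfrak R(\hat f,f)\ge(\log n)^{-C}$.*

To our knowledge, this is the first consistency theorem for interpolation by the standard ReLU tangent kernel under a single fixed distribution.

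## 4. Discussion

Theorem 3.4 does not contradict Zhou et al. (2026). It shows that their rate depends on restricting the network class, and that wide networks trained on the same inputs do not reach it.

The width tends to infinity before $n$ does, so we make no claim about narrow networks or feature learning. The stopping time in Theorem 3.4(ii) may depend on the inputs and on the true slope, but not on the realized noise. Theorem 3.5 changes both the scaling and the bias, and its tuning uses $\lambda_k$ and $b$. The exact logarithmic power in Theorem 3.6 remains open. All statements are asymptotic, and the limiting exponents may emerge slowly.

## Impact Statement

This work is theoretical. It indicates that the scaling of functional inputs can change the convergence rate of a trained network.

## References

Adcock, B., Maier, G., and Parhi, R. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

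Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 2020.

Berná, P., Falcó, A., and Mondéjar, D. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812, 2026.

Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

Cai, T. and Hall, P. Prediction in functional linear regression. *Ann. Statist.*, 2006.

Cai, T. and Yuan, M. Minimax and adaptive prediction for functional linear regression. *JASA*, 2012.

Chen, L. and Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

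Hall, P. and Horowitz, J. Methodology and convergence rates for functional linear regression. *Ann. Statist.*, 2007.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.

Jiao, S. and McKeague, I. Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210, 2026.

Lee, J., et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

Li, Y., Yu, Z., Chen, G., and Lin, Q. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*, 2024.

Liang, T. and Rakhlin, A. Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.

Maloney, A., Roberts, D., and Sully, J. A solvable model of neural scaling laws. Preprint, 2022.

Mas, A. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 2012.

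Medvedev, M., Vardi, G., and Srebro, N. Overfitting behaviour of Gaussian kernel ridgeless regression. *NeurIPS*, 2024.

Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.

Opper, M. and Vivarelli, F. General bounds on Bayes errors for regression with Gaussian processes. *NIPS*, 1999.

Oymak, S. and Soltanolkotabi, M. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.

Paquette, E., Xiao, K., and Zhu, Y. Power-law spectrum of the random feature model. Preprint, 2026.

Petrov, V. *Limit Theorems of Probability Theory*. Oxford, 1995.

Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

Rasmussen, C. and Williams, C. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Shi, Z., Fan, J., Song, L., Zhou, D.-X., and Suykens, J. Nonlinear functional regression by functional deep neural network with kernel embedding. *JMLR*, 2025.

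Wortsman, A. and Loureiro, B. Kernel ridge regression under power-law data. Preprint, 2025.

Zhou, H., Hong, J.-S., Ding, X., and Wang, J.-L. Deep neural network regression with functional covariates. *ICML*, 2026.

## A. Proofs of Theorems

Constants $c,C$ may change from line to line and do not depend on $n$, $j$, $K$ or $t$. We use that $\mathbb Ee^{c\rho^2}\le C$ uniformly in $K$. The following four lemmas are proved in Appendix B.

**Lemma A.1.** *We have $\kappa(u)=\sum_{m\ge0}a_mu^m$ with $a_m\asymp(1+m)^{-3/2}$. Moreover, $|\kappa(u)-\kappa(u')|\lesssim|u-u'|^{1/2}$ on $[-1,1]$.*

**Lemma A.2.** *For independent inputs $x,x'$ and integers $1\le r<K$,*
$$\mathbb P\{\rho(x)^2(1-\langle z,z'\rangle^2)\le cr^{1-a}\}\le e^{-r}.$$

**Lemma A.3.** *Let $K=\infty$. With probability tending to one, $\mathbf G\succeq\gamma_nI$, where $\gamma_n=c(\log n)^{-a/2}$.*

Let $\mathbb H=\bigoplus_{m\ge0}(\mathbb R^{K+1})^{\otimes m}$. For $\|z\|\le1$ and $w\in\mathbb H$, define
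$$\Phi(z)=\bigoplus_m\sqrt{a_m}\,z^{\otimes m},\quad F(x)=\rho(x)\Phi(z),\quad p_w(z)=\langle w,\Phi(z)\rangle,\quad g_w(x)=\langle w,F(x)\rangle.$$
Then $k(x,x')=\langle F(x),F(x')\rangle$. Let $\Sigma=\mathbb E[F\otimes F]$, whose nonzero eigenvalues are the $\mu_j$, and let $\Sigma_n$ be its empirical version. The population and empirical norms are $\|g_w\|^2=\langle w,\Sigma w\rangle$ and $\|g_w\|_n^2=\langle w,\Sigma_nw\rangle$. With $\omega_n=\|\Sigma_n-\Sigma\|_{\mathrm{HS}}$,
$$\big|\|g_w\|^2-\|g_w\|_n^2\big|\le\omega_n\|w\|^2,\qquad\mathbb E\omega_n^2\lesssim1/n. \tag{4}$$

Also define
$$V(\zeta)=\mathbb E_*\big[k(x^*,x^*)-\mathbf k(x^*)^\top(\mathbf G+\zeta)^{-1}\mathbf k(x^*)\big],\qquad\Psi(\mu)=\sum_j\frac{\mu\mu_j}{\mu+\mu_j}.$$
Let $\mathcal V_t=\mathbb E_*\|\mathbf G^{-1}(I-e^{-t\mathbf G/n})\mathbf k(x^*)\|^2$. This is the variance of (3) per unit of noise variance.

**Lemma A.4.** *The function $V$ is nondecreasing and concave, and $\tau(n)\le V\le\operatorname{tr}\Sigma$. Moreover:*

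*(a) $\mathcal V_t$ is nondecreasing in $t$, and $V'(n/t)\le\mathcal V_t\le4V'(n/t)$.*

*(b) $\Psi(\zeta/n)\le\mathbb EV(\zeta)\le\Psi(\zeta/n)+C/\zeta$.*

*(c) If $n\omega_n/\zeta\le1/2$, then $|V(\zeta)-\Psi(\zeta/n)|\le Cn\omega_n/\zeta$.*

### Proof of Theorem 3.3

Write $T=\sum_ma_mT_m$, where $T_m$ has kernel $\rho(x)\rho(x')\langle z,z'\rangle^m$. The operator $T_m$ has the same nonzero eigenvalues as
$$S_m=\mathbb E[\rho^2z^{\otimes m}\otimes z^{\otimes m}],$$
and $\operatorname{tr}S_m=\mathbb E\rho^2\ge1$. Put $u=\log j$ and $M=\lceil u^{a+2}\rceil$.

*Step 1: the lower bound on $\mu_j$.* Let $\tau_m(i)$ be the sum of the eigenvalues of $S_m$ after the $i$th. It equals the minimum of $\mathbb E[\rho^2(1-\|Pz^{\otimes m}\|^2)]$ over projections $P$ of rank at most $i$. Taking tensor products of projections gives
$$\tau_{m+1}(jl)\le\tau_m(j)+\tau_1(l).$$
Since $S_1=\operatorname{diag}(1,\lambda_1,\lambda_2,\dots)$, we can choose $l\asymp M^{1/(a-1)}$ with $\tau_1(l)\le1/(4M)$.

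Apply Lemma A.2 with $r\asymp u$. Outside an event of probability $j^{-5}$, we have $\rho^2\lesssim u$ and $\langle z,z'\rangle^{2M}\le e^{-cu^2}$. Hence
$$\|S_M\|_{\mathrm{HS}}^2=\mathbb E[\rho(x)^2\rho(x')^2\langle z,z'\rangle^{2M}]\le\frac1{4jl}.$$
The largest $jl$ eigenvalues of $S_M$ therefore sum to at most $1/2$, so $\tau_M(jl)\ge1/2$.

Since $\tau_0(jl)=0$, some $m<M$ satisfies $\tau_{m+1}(jl)-\tau_m(jl)\ge1/(2M)$. For this $m$,
$$jl\,\mu_j(S_m)\ge\tau_m(j)-\tau_m(jl)\ge\frac1{4M}.$$
Now $T\succeq a_mT_m$ gives $\mu_j\ge a_m/(4Mjl)\ge j^{-1}u^{-C}$. Only $K\ge Cu$ was used.

*Step 2: reduction to Gaussian kernels.* Now let $K=\infty$. Say that a positive operator $S$ has *type* $(r,\eta,\vartheta)$ if $S\preceq A_1+A_2+A_3$ for positive operators with
$$\operatorname{rank}A_1\le r,\qquad\|A_2\|\le\eta,\qquad\operatorname{tr}A_3\le\vartheta.$$
By Weyl's inequality and the spectral theorem, this is equivalent to $\sum_{i>r}(\mu_i(S)-\eta)_+\le\vartheta$. Thus the type depends only on the nonzero eigenvalues, and types add under sums.

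The terms with $m>M$ have total trace $O(M^{-1/2})$. The terms with $m\le1$ have type $(O(\sqrt j),0,O(j^{(1-a)/2}))$. For the remaining terms, let
$$c_v(x)=e^{-v\rho^2/2}\bigoplus_m(v^m/m!)^{1/2}\tilde x^{\otimes m},\qquad\Gamma_v=\mathbb E[c_v\otimes c_v].$$
Then $\langle c_v(x),c_v(x')\rangle=e^{-v\|x-x'\|^2/2}$. Let $\Pi_m$ project onto degree $m$. We have $\operatorname{tr}\Pi_m\Gamma_v=\mathbb P(N_v=m)$, where $N_v$ is Poisson with mean $v\rho^2$ given $x$. For $m\ge2$, the gamma integral yields
$$a_mS_m=a_mm(m-1)\int_0^\infty\Pi_m\Gamma_v\Pi_m\frac{dv}{v^2}\preceq C\sqrt m\int_0^\infty\Pi_m\Gamma_v\Pi_m\frac{dv}{v^2}.$$
Since $\mathbb EN_v(N_v-1)\lesssim v^2$ and $\mathbb E\sqrt{N_v}\lesssim\sqrt v$, the ranges $v<1/M$ and $v>M$ contribute total trace $O(M^{-1/2})$.

Cover $[1/M,M]$ by the grid $v_i=M^{-1}(1+1/M)^i$, which has at most $M^2$ points. For $m\le M$ and $v\in[v_i,v_{i+1}]$, we have $\Pi_m\Gamma_v\Pi_m\preceq e\,\Pi_m\Gamma_{v_i}\Pi_m$. It remains to add up the types of
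$$\frac{C\sqrt m}{Mv_i}\,\Pi_m\Gamma_{v_i}\Pi_m,\qquad 2\le m\le M.$$

Split each $\Gamma_{v_i}$ at the eigenvalues $M^5/j$ and $M^{-5}/j$. The upper parts contribute total rank at most $j/M^2$. The lower parts contribute total norm $O(1/(jM))$.

Let $\pi(v)$ be the trace of the middle part of $\Gamma_v$. The variables $N_v/(1+v)$ are uniformly sub-exponential. So degrees $m>C(1+v_i)\log u$ contribute total trace $O(1/M)$ if $C$ is large. The middle parts therefore contribute trace at most
$$\frac CM+C\sum_i\frac{\sqrt{(1+v_i)\log u}}{Mv_i}\,\pi(v_i). \tag{5}$$

*Step 3: the middle eigenvalues.* We use the known spectrum of a Gaussian kernel under a Gaussian law (Rasmussen & Williams, 2006, §4.3.1). The eigenvalues of $\Gamma_v$ are $\prod_k(1-r_k)r_k^{\nu_k}$, indexed by finitely supported sequences $\nu$ of nonnegative integers, where
$$r_k=\frac{s_k}{1+s_k},\qquad s_k(1+s_k)=v\lambda_k.$$
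Take independent geometric variables $\nu_k$ with means $s_k$, and set
$$I_v=\sum_k\{\log(1+s_k)+\nu_k\log(1+1/s_k)\}.$$
Then $\pi(v)=\mathbb P(|I_v-u|\le\ell)$, where $\ell=5\log M$.

Let $\theta=(a-1)/(2a)$, so that $a(1-\theta)>1$. The $k$th summand of $I_v$ has the following properties.

- Its exponential moment at $\theta$ is $(1-r_k)^{1-\theta}/(1-r_k^{1-\theta})$. This is at most $Cs_k^\theta$ if $s_k\ge1$, and at most $1+Cs_k^{1-\theta}$ otherwise.
- Its variance is $s_k(1+s_k)\log^2(1+1/s_k)\lesssim\min(1,s_k^{1-\theta})$.
- The derivative of its mean in $\log v$ is $s_k(1+s_k)\log(1+1/s_k)/(1+2s_k)$. This is positive, and bounded below when $v\lambda_k\ge1$.
- When $v\lambda_k\ge1$, it can be coupled to lie within distance one of a shifted standard exponential variable. It then gives mass at most $1-e^{-2}$ to every unit interval.

The first property gives $\log\mathbb Ee^{\theta I_v}\lesssim1+v^{1/a}$. Also, $\mathbb Ee^{-I_v}=\prod_k(1+4v\lambda_k)^{-1/2}$. By Markov's inequality, there are constants $c_1,C_1$ with
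$$\mathbb P(I_v\ge u/2)\le e^{-cu}\ \text{ if }v\le c_1u^a,\qquad\mathbb P(I_v\le2u)\le e^{-cu}\ \text{ if }v\ge C_1u^a. \tag{6}$$
So only $v\asymp u^a$ matters in (5). In that range, $\operatorname{Var}I_v\lesssim u$ and $d\,\mathbb EI_v/d\log v\gtrsim u$.

We use the Kolmogorov–Rogozin inequality (Petrov, 1995). If a sum of independent variables has $N$ summands that each give mass at most $1-c$ to every unit interval, then the sum gives mass $O(\ell/\sqrt N)$ to every interval of length $2\ell\ge1$. Apply it separately to the even and odd summands of $I_v$, each with $N\gtrsim u$.

Put $D_v=|\mathbb EI_v-u|$. If $D_v\ge2\ell$ and $|I_v-u|\le\ell$, then one of the two partial sums is at least $D_v/4$ from its mean. Use Chebyshev's inequality for that sum and the interval bound for the other. For every $v\asymp u^a$ we obtain
$$\pi(v)\lesssim\frac{\ell}{\sqrt u}\min\Big(1,\frac u{D_v^2}\Big).$$

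The means $\mathbb EI_{v_i}$ increase in steps of at least $cu/M$. Hence $\sum_i\min(1,u/D_{v_i}^2)\lesssim M/\sqrt u$ over this range, and (5) is $O(u^{-1-a/2}(\log u)^{3/2})$. Thus $T$ has type
$$\Big(\lfloor j/2\rfloor,\ \frac{C}{jM},\ Cu^{-1-a/2}(\log u)^{3/2}\Big),$$
which proves the upper bound on $\mu_j$.

*Step 4: the tail sums.* Repeat Step 2 with a different split. For $v_i>c_1u^a$, put all of $\Gamma_{v_i}$ in the trace part. This costs at most $C\sum_iM^{-1}v_i^{-1/2}\lesssim u^{-a/2}$. For smaller $v_i$, put all eigenvalues below $M^5/j$ in the trace part, which is negligible by (6). This gives $\tau(j)\lesssim u^{-a/2}$.

For the reverse inequality, let $\zeta_n=(\log n)^{1+a/2}$. Use Lemma A.4(b) and the upper bound on $\mu_j$, splitting the sum at $j=n/\zeta_n^2$:
$$0\le\mathbb EV(\zeta_n)-\tau(n)\le\sum_{j\le n}\min(\zeta_n/n,\mu_j)+\frac C{\zeta_n}\lesssim\frac{(\log\log n)^{5/2}}{(\log n)^{1+a/2}}. \tag{7}$$
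The integrand of $V(0)$ is the reciprocal of a diagonal entry of the inverse Gram matrix of $n+1$ points. So Lemma A.3 gives $\mathbb EV(0)\gtrsim\gamma_n$. Since $V(0)\le V(\zeta_n)$, (7) implies $\tau(n)\gtrsim\gamma_n$. ∎

### Proof of Theorem 3.4

Identify $\beta$ with $(0,b_1,\dots,b_K)$, and let $w^*=\beta/\sqrt{a_1}$, placed in degree one. Then $g_{w^*}=f_K:=\sum_{k\le K}b_k\xi_k$. Noiseless gradient flow has weight vector $w_t=(I-e^{-t\Sigma_n})w^*$. Put $\Delta=w^*-w_t$, so that $\|\Delta\|\le\|w^*\|$.

The omitted scores are independent of the inputs and act as additional noise. Therefore
$$\mathbb E[\mathfrak R\mid x_1,\dots,x_n]=\|f-f_K\|^2+\|g_\Delta\|^2+(\sigma^2+\|f-f_K\|^2)\,\mathcal V_t. \tag{8}$$

**Part (i).** We have $\|g_\Delta\|_n^2\le\|w^*\|^2/t$, so $\mathbb E\|g_\Delta\|^2\lesssim1/t+n^{-1/2}$ by (4). Concavity gives $V'(\zeta)\le V(\zeta)/\zeta$, so $\mathcal V_t\lesssim t/n$. Take $t=\sqrt n$.

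**Part (ii).** It suffices to prove the bound $n^{-1/2-2\delta}$ for $\delta<1/4$. Put $t_0=n^{1/2-\delta}$. We work on the event $\omega_n\le n^{-1/2}\log n$, whose probability tends to one.

*Step 1: late stopping.* By Theorem 3.3, for small $\mu\ge1/n$,
$$\Psi(2\mu)-\Psi(\mu)=\sum_j\frac{\mu\mu_j^2}{(2\mu+\mu_j)(\mu+\mu_j)}\ge\frac\mu6\,\#\{j:\mu_j\ge\mu\}\ge(\log n)^{-C}. \tag{9}$$
Let $\zeta=n/t_0$. For $t\ge t_0$, Lemma A.4(a) and (c) give
$$\mathcal V_t\ge\frac{V(2\zeta)-V(\zeta)}\zeta\ge\frac{(\log n)^{-C}-Cn^{-\delta}\log n}{n^{1/2+\delta}}.$$
This proves the claim for $t\ge t_0$.

For $t\le t_0$ we show that $\|g_\Delta\|^2>n^{-1/2}$. Suppose instead that
$$\|g_\Delta\|^2\le n^{-1/2}. \tag{10}$$
Since $(1-e^{-y})^2\le y$, every $w\in\mathbb H$ satisfies
$$|\langle w_t,w\rangle|\le\sqrt t\,\|w^*\|\,\|g_w\|_n. \tag{11}$$

*Step 2: approximate rotation invariance.* Let $d=\lfloor n^{c_2}\rfloor$, where $c_2=\min\{c_0,\delta/(8a+16)\}$. Let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors, and let
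$$E=\{y\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d):\langle y,\beta\rangle=0\}.$$
For large $n$, this space has dimension $d-1$. Extend each $R\in SO(E)$ by the identity on $E^\perp$. It acts unitarily on $\mathbb H$ by $U_R=\bigoplus_mR^{\otimes m}$. We have $U_Rw^*=w^*$ and $g_{U_R\Delta}(x)=g_\Delta(R^{-1}x)$.

First suppose $\|R-I\|\le d^{-a-1}$. After whitening by the covariance of $x$, the covariance of $R^{-1}x$ differs from the identity by $O(d^{-1/2})$ in Hilbert–Schmidt norm. So the likelihood ratio of these two Gaussian laws is bounded in every fixed $\mathcal L^p$ for large $n$.

Also $\|g_\Delta\|_{\mathcal L^4}\le C$, because $|g_\Delta|\le C\rho$. Hölder's inequality and interpolation between $\mathcal L^2$ and $\mathcal L^4$ give
$$\|g_{U_R\Delta}\|^2\lesssim\|g_\Delta\|^{2(1-\delta)}\le n^{-1/2+\delta/2}.$$
By (4), the same bound holds for $\|g_{U_R\Delta}\|_n^2$ and $\|g_\Delta\|_n^2$. Since $U_R\Delta-\Delta=w_t-U_Rw_t$, unitarity and (11) give
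$$\|U_R\Delta-\Delta\|^2=2\langle w_t,U_R\Delta-\Delta\rangle\lesssim n^{-\delta/4}.$$
Every element of $SO(E)$ is a product of $O(d^{a+1})$ such small rotations. Therefore
$$\sup_{R\in SO(E)}\|U_R\Delta-\Delta\|\lesssim d^{a+1}n^{-\delta/8}\le1/d. \tag{12}$$

*Step 3: reduction to two variables.* Let $\mathbf u=\beta_{\le d}/\|\beta_{\le d}\|$ and $W=\operatorname{span}(\mathbf e_0,\mathbf u)$. Decompose $z=z_W+z_E+z_{>d}$, and put $y=z_W+z_E$. For independent Haar rotations $R,R'\in SO(E)$, Lemma A.1 gives
$$\|\mathbb E_R\Phi(Ry)-\Phi(z_W)\|^2=\mathbb E\,\kappa(\|z_W\|^2+\langle Rz_E,R'z_E\rangle)-\kappa(\|z_W\|^2)\lesssim d^{-1/4}.$$
Together with (12), this yields $|p_\Delta(y)-p_\Delta(z_W)|\lesssim d^{-1/8}$.

Next,
$$\|\Phi(z)-\Phi(y)\|^2=\kappa(1)-\kappa(1-\|z_{>d}\|^2)\lesssim\|x_{>d}\|,$$
and $\mathbb E\|x_{>d}\|\lesssim d^{(1-a)/2}$. Finally, $\mathbb E_*p_\Delta(z^*)^2\le\|g_\Delta\|^2$ because $\rho\ge1$. These bounds and (10) give
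$$\mathbb E_*\,p_\Delta(z^*_W)^2\lesssim n^{-c}. \tag{13}$$

*Step 4: the weight error is small.* Write $\psi(s_0,s_1)=p_\Delta(s_0\mathbf e_0+s_1\mathbf u)$. Let $Q=[h,2h]\times[0,h]$, for a small constant $h$. We claim that the law of $z_W=(1,\langle x,\mathbf u\rangle)/\rho$ dominates a fixed multiple of Lebesgue measure on $Q$.

To see this, fix $k_0$ with $b_{k_0}\ne0$ and another index $k_1$. Condition on all other coordinates having norm at most $C$, an event of probability at least $1/2$. A point of $Q$ prescribes $\langle x,\mathbf u\rangle\in[0,1]$ and $\rho\in[1/(2h),1/h]$. In the $(x_{k_0},x_{k_1})$ plane, these conditions define a line at bounded distance from the origin and a circle of radius of order $1/h$. They intersect when $h$ is small. Thus $Q$ lies in a Lipschitz image of the disc of radius $1/h$, on which the Gaussian density is bounded below. The claim follows, and (13) gives $\int_Q\psi^2\lesssim n^{-c}$.

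On $Q$, the Taylor polynomial of $\psi$ of degree $l$ has error $O((3h)^l)$. There is an absolute constant $C_*$ such that every polynomial $P$ of degree at most $l$, with $l\ge1$, satisfies
$$|\partial_{s_1}P(0)|\le C_*^l\,\|P\|_{\mathcal L^2([1,2]\times[0,1])}.$$
This follows by expanding $P$ in Legendre polynomials. Fix $h$ with $3hC_*\le1/2$ and rescale to get
$$|\partial_{s_1}\psi(0)|\lesssim C_*^ln^{-c}+2^{-l}.$$
Taking $l$ to be a small multiple of $\log n$ makes this $O(n^{-c})$, with a smaller $c$.

Now $\partial_{s_1}\psi(0)=\sqrt{a_1}\langle\Delta,\mathbf u\rangle$, with $\mathbf u$ placed in degree one, and $\|\beta_{>d}\|\lesssim d^{1/2-b}$. Hence $|\langle\Delta,w^*\rangle|\lesssim n^{-c}$. Using (11) once more,
$$\|\Delta\|^2=\langle\Delta,w^*\rangle-\langle\Delta,w_t\rangle\lesssim n^{-c}. \tag{14}$$

*Step 5: the weight error is not small.* Let $J=\lceil C_2\log n/\log\log n\rceil$. We construct $q\in\mathbb H$ with
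$$p_q(z)=\langle\beta,z\rangle\Big(1-\sum_{k=0}^Jz_k^2\Big)^J.$$
For $l\le J$, the symmetric tensor $A_l$ representing $(\sum_{k=0}^Jz_k^2)^l$ satisfies
$$\|A_l\|^2=\sum_{|\nu|=l}\Big(\frac{l!}{\nu!}\Big)^2\frac{(2\nu)!}{(2l)!}\le\binom{l+J}l\le4^J,$$
since each summand is at most one. Let the component of $q$ in degree $2l+1$ be $(-1)^l\binom Jl\,\beta\otimes A_l/\sqrt{a_{2l+1}}$. Then
$$\|q\|\le C^J=n^{o(1)},\qquad\langle q,w^*\rangle=\|w^*\|^2\ge c.$$

Because $\|z\|=1$ and $\rho\ge1$, we have $|g_q(x)|\le|f_K(x)|\,\|x_{>J}\|^{2J}$. By Gaussian concentration, the $\mathcal L^{8J}$ norm of $\|x_{>J}\|$ is $O(J^{(1-a)/2})$. Thus, for $C_2$ large,
$$\|g_q\|\le(CJ^{1-a})^J\le n^{-2}.$$
The vector $q$ is deterministic and does not depend on $t$, so $\|g_q\|_n\le1/n$ with probability tending to one. On this event, (11) and (14) give
$$c\le\langle q,\Delta\rangle+\langle q,w_t\rangle\lesssim n^{-c+o(1)}+\sqrt{t_0}/n.$$
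This is impossible for large $n$. Hence (10) fails for all $t\le t_0$, which proves (ii).

**Part (iii).** Here $\|f-f_K\|^2\asymp K^{1-a-2b}$. Take $c_0=1/\{3(a+2b-1)\}$. If $K<n^{c_0}$, the first term of (8) is at least $cn^{-1/3}$. Otherwise (ii) applies, and its proof is uniform in $K$. Combining this with (i) gives the last assertion. ∎

### Proof of Theorem 3.5

Now $x\sim N(0,I_K/K)$, $\rho=\|x\|$, and $z$ is uniform on the sphere and independent of $\rho$. Equations (4) and (8) and Lemma A.4 remain valid.

By rotation invariance, $Tf_K=\bar\mu f_K$, where
$$\bar\mu=\mathbb E[z_1\kappa(z_1)]\in[a_1/K,\ \kappa(1)/K].$$
Take $w^*=\mathbb E[f_KF]/\bar\mu$. Then $g_{w^*}=f_K$ and $\Sigma w^*=\bar\mu w^*$. Also $t\bar\mu\ge\log n$.

Put $r=(\Sigma_n-\Sigma)w^*$. This is a centered average of the vectors $f_K(x_i)F(x_i)$, so $\mathbb E\|r\|^4\lesssim n^{-2}$. We have
$$\Delta=e^{-t\bar\mu}w^*+D(\Sigma_n)r,\qquad D(\lambda)=\frac{e^{-t\lambda}-e^{-t\bar\mu}}{\lambda-\bar\mu}.$$
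Checking the ranges $\lambda\le\bar\mu/2$, $\bar\mu/2<\lambda<2\bar\mu$ and $\lambda\ge2\bar\mu$ shows that $|D(\lambda)|\lesssim1/(\lambda+\bar\mu)$. By (4),
$$\mathbb E\|g_\Delta\|^2\lesssim n^{-2}+\mathbb E[(K+K^2\omega_n)\|r\|^2]\lesssim K/n.$$
The last step uses $K\lesssim\sqrt n$, which holds because $a+2b>2$.

For the variance, let $\zeta=n/t$. Concavity, Lemma A.4 and the identity in (9) give
$$\mathbb E\mathcal V_t\lesssim\frac{\Psi(1/t)-\Psi(1/(2t))+1/\zeta}{\zeta}\lesssim\frac1n\sum_j\min(1,t^2\mu_j^2)+\frac{t^2}{n^2}.$$
The operator $a_0T_0+a_1T_1$ has rank at most $K+1$. The rest of $T$ has squared Hilbert–Schmidt norm at most $C\,\mathbb E\langle z,z'\rangle^4\lesssim K^{-2}$. By Weyl's inequality the sum is $O(K+\log^2n)$, so $\mathbb E\mathcal V_t\lesssim K/n$.

By (8), the risk is $O(K^{1-a-2b}+K/n)$, as claimed. ∎

### Proof of Theorem 3.6

The interpolant is linear in $\mathbf Y$, so we treat noise and signal separately.

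*Noise.* If $\lambda\ge\gamma_n$, then $\lambda^{-2}\le2\gamma_n^{-1}\{\lambda^{-1}-(\lambda+\gamma_n)^{-1}\}$. On the event of Lemma A.3, this gives
$$\mathcal V_\infty\le\frac{2\{V(\gamma_n)-V(0)\}}{\gamma_n}\le\frac{2\{V(\zeta_n)-\tau(n)\}}{\gamma_n}.$$
The last numerator is nonnegative, and (7) bounds its expectation. By Markov's inequality, the interpolant of the noise has squared $\mathcal L^2$ norm $O_P((\log\log n)^{5/2}/\log n)$.

*Signals of the form $g_w$.* The noiseless interpolation error is $g_\Delta$, where $\Delta$ is the projection of $w$ onto the null space of $\Sigma_n$. By (4),
$$\|g_\Delta\|^2\le\omega_n\|w\|^2=O_P(n^{-1/2}).$$
Taking $w=w^*$ proves (ii).

*General signals.* All $a_m$ are positive, so every polynomial in finitely many coordinates of $z$ has the form $p_w$. These coordinates are bounded and determine $x$. It follows that the functions $g_w=\rho\,p_w$ are dense in $\mathcal L^2$. Write $f=g_w+h$ with $\|h\|\le\delta$.

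Set $x_{n+1}=x^*$. Let $\mathbf G_+$ be the Gram matrix of all $n+1$ points, and let $\mathbf h=(h(x_i))_{i\le n+1}$. By block inversion, interpolating $h$ from all points except $x_i$ leaves at $x_i$ the residual
$$r_i=v_i\,(\mathbf G_+^{-1}\mathbf h)_i,\qquad v_i=1/(\mathbf G_+^{-1})_{ii}.$$
Put $\gamma=\gamma_{n+1}$. On the event $\mathbf G_+\succeq\gamma I$, for every $A>0$,
$$\sum_ir_i^2\,\mathbf 1\{v_i\le A\gamma\}\le A^2\|\mathbf h\|^2.$$
This event is symmetric in the points. Moreover, $\mathbb Ev_{n+1}=\mathbb EV(0)\lesssim\gamma$, by (7) and Theorem 3.3. Exchangeability and Markov's inequality give, for every $\eta>0$,
$$\limsup_n\mathbb P(|r_{n+1}|>\eta)\le\frac CA+\frac{A^2\delta^2}{\eta^2}.$$
The errors due to $g_w$ and to the noise tend to zero in probability. Letting $\delta\to0$ and then $A\to\infty$ proves the first claim of (i). The second follows by bounded convergence.

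*Lower bound.* We have $\mathbb E\,\mathfrak R\ge\sigma^2\,\mathbb E\mathcal V_\infty$. By Lemma A.4 and (9), for $\zeta$ a power of $\log n$,
$$\mathbb E\mathcal V_\infty\ge\frac{\mathbb EV(2\zeta)-\mathbb EV(\zeta)}\zeta\ge\frac{(\log n)^{-C}-C/\zeta}{\zeta}.$$
Taking a sufficiently large power proves (iii). ∎

## B. Proofs of Auxiliary Results

*Proof of Lemma A.1.* The order of these coefficients is known from Chen & Xu (2021); we include a short argument.

Both $\kappa_0=\frac12+\frac1\pi\arcsin$ and $\kappa_1$ have nonnegative Taylor coefficients, and $\kappa_1'=\kappa_0$. The odd coefficients of $\kappa_0$ have order $m^{-3/2}$. Since $L\ge2$, the term $r=0$ in (2) dominates $cu(1+u)\kappa_0(u)$ coefficientwise. The term $r=L$ has a positive constant coefficient. This proves the lower bound.

On the closed complex unit disc, $|\kappa_1(u)|<1$ except at $u=1$, and $1-\kappa_1(u)\sim1-u$ near that point. By compactness and iteration,
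$$|1-\kappa_1^{\circ i}(u)^2|\gtrsim|1-u^2|,\qquad i\le L.$$
Since $\kappa_0'(u)=\pi^{-1}(1-u^2)^{-1/2}$, the chain rule gives $|\kappa'(u)|\lesssim|1-u^2|^{-1/2}$ and $|\kappa''(u)|\lesssim|1-u^2|^{-3/2}$ in the open disc. The first bound gives Hölder continuity. Cauchy's formula for $\kappa''$ on $|u|=1-1/m$ gives $m^2a_m\lesssim m^{1/2}$. ∎

*Proof of Lemma A.2.* The quantity $\rho(x)^2(1-\langle z,z'\rangle^2)$ is the squared distance from $\tilde x$ to the line spanned by $\tilde x'$. Restricting both vectors to coordinates $1,\dots,r+1$ can only decrease it. On these coordinates, $x$ has covariance at least $cr^{-a}I$. So, given $x'$, the squared distance stochastically dominates $cr^{-a}\chi_r^2$. Finally, $\mathbb P(\chi_r^2\le c'r)\le e^{-r}$ for a small absolute constant $c'$. ∎

*Proof of Lemma A.3.* We use high entrywise powers of the Gram matrix, as in Oymak & Soltanolkotabi (2020), with a separate threshold for each point. Write $\rho_i=\rho(x_i)$, and apply Lemma A.2 with $r=\lceil3\log n\rceil$. With probability tending to one, $\max_i\rho_i\le n$ and
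$$1-\langle z_i,z_l\rangle^2\ge c(\log n)^{1-a}/\rho_i^2\qquad\text{for all }i\ne l.$$
Hence $|\langle z_i,z_l\rangle|^m\le n^{-3}$ whenever $l\ne i$ and $m\ge m_i:=C\rho_i^2(\log n)^a$.

In the matrix $[\langle z_i,z_l\rangle^m]$, set to zero the off-diagonal entries of every row and column with $m_i\le m$. This changes the matrix by at most $n^{-2}$ in norm. What remains is an identity block and a positive semidefinite block. Therefore
$$[\langle z_i,z_l\rangle^m]\succeq\operatorname{diag}(\mathbf 1\{m\ge m_i\})-n^{-2}I.$$
Sum with weights $a_m$ and conjugate by $\operatorname{diag}(\rho_i)$ to obtain
$$\mathbf G\succeq\operatorname{diag}\big(c\rho_i(\log n)^{-a/2}-C\rho_i^2n^{-2}\big)\succeq\gamma_nI.\qquad∎$$

*Proof of Lemma A.4.* Differentiation gives $V'(\zeta)=\mathbb E_*\|(\mathbf G+\zeta)^{-1}\mathbf k(x^*)\|^2$, which is nonnegative and nonincreasing. Clearly $V\le\operatorname{tr}\Sigma$. Also $V(0)=\operatorname{tr}\{(I-P)\Sigma\}\ge\tau(n)$, where $P$ projects onto the span of the $F(x_i)$.

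Part (a) follows by diagonalizing $\mathbf G$ and using $y/(1+y)\le1-e^{-y}\le2y/(1+y)$.

The integrand of $V(\zeta)$ equals $v=\zeta\langle F(x^*),(n\Sigma_n+\zeta)^{-1}F(x^*)\rangle$, so
$$V(\zeta)=\zeta\operatorname{tr}\{\Sigma(n\Sigma_n+\zeta)^{-1}\}.$$
Part (c) follows because $n\Sigma_n+\zeta$ lies between $(1\pm n\omega_n/\zeta)(n\Sigma+\zeta)$. The lower bound in (b) is Jensen's inequality for the operator inverse, as in Opper & Vivarelli (1999).

For the upper bound we use the exchangeability argument of Mourtada & Rosasco (2022). Let $S=n\Sigma_n+F(x^*)\otimes F(x^*)$. The Sherman–Morrison formula gives
$$\frac v{\zeta+v}=\langle F(x^*),(S+\zeta)^{-1}F(x^*)\rangle.$$
By exchangeability and the concavity of $S\mapsto\operatorname{tr}\{S(S+\zeta)^{-1}\}$,
$$\mathbb E\frac{\zeta v}{\zeta+v}=\frac\zeta{n+1}\,\mathbb E\operatorname{tr}\{S(S+\zeta)^{-1}\}\le\Psi\Big(\frac\zeta{n+1}\Big)\le\Psi(\zeta/n).$$
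Finally, $v-\zeta v/(\zeta+v)\le v^2/\zeta\le k(x^*,x^*)^2/\zeta$, and $\mathbb E\,k(x^*,x^*)^2\le C$. ∎
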